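\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\Eth}{E_{\rm th}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Local Minima of the Pure Spherical $p$-Spin Model\\ above the Threshold Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe how local minima disappear from a typical sample of the pure spherical $p$-spin model in zero magnetic field when the energy is raised past the threshold $\Eth$. For every fixed $p\ge 3$ we prove that the total number of minima, divided by its mean, tends to one as the dimension $N$ grows, and that almost all minima lie above $\Eth$, at a distance of order $N^{1/2}$. For $p\ge4$ we show that minima persist up to an explicit multiple of $N^{2/3}$ above $\Eth$. The energies of the last ones form a Poisson process on the scale $N^{-1/3}$, so the highest local minimum has Gumbel fluctuations. For $p\geq 4$ the sublevel sets also become permanently connected at the same level, up to $o(N^{2/3})$. The Hessians at these minima are GOE matrices far in the left Tracy--Widom tail. The main step is to show that such large deviations of correlated GOE matrices decouple, because their transportation cost is much smaller than their entropy.
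\end{abstract}

\section{Introduction}

The spherical $p$-spin model \cite{CS} is the standard example of a high-dimensional landscape with exponentially many local minima. Its best known feature is the threshold energy. To leading order this separates the part of the landscape where minima exist from the part where all stationary points are saddles, and it is the level which relaxational dynamics is predicted to approach \cite{CK}. The bottom of the landscape is by now understood in great detail. Much less is known about the vicinity of the threshold, although nearly all minima are found there.

Fyodorov \cite{Fyo} expressed the mean number of minima through the law of the largest eigenvalue of the Gaussian Orthogonal Ensemble (GOE), and used this to follow the trivialization of the landscape by a growing magnetic field. Two of the problems left open in that paper are to describe the threshold in the number of minima when the energy level is varied, and to control the fluctuations of the counts. Here we address both, for the model without a field.

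Fix $p\ge3$ and let $V$ be the centred Gaussian field on the unit sphere of $\mathbb{R}^N$ with
\[
\E\{V(x)V(y)\}=N(x\cdot y)^p .
\]
Let $\cN_m$ be the number of its local minima, and put
\begin{equation}\label{const}
a_p=\sqrt{\frac{p-1}{p}},\quad \Eth=-2a_pN,\quad B=\frac{p-2}{p},\quad
\Sigma=\frac12\ln(p-1)-B>0,\quad \epsilon_p=(24\Sigma)^{1/3}.
\end{equation}
All limits are taken as $N\to\infty$. Our first result says that the mean computed in \cite{Fyo} is the number of minima of a typical sample.

\begin{theorem}\label{T1}
Let $p\ge3$. Then $\cN_m/\E\{\cN_m\}\to1$ in probability, and
\begin{equation}\label{total}
\ln\E\{\cN_m\}=N\Sigma+\Big(\tfrac{4\sqrt2}{3}B^{3/2}+o(1)\Big)N^{1/2}.
\end{equation}
For every $\eta>0$ the fraction of minima $x$ with $|V(x)-\Eth-a_p\sqrt{8BN}|>\eta\sqrt N$ tends to zero in probability.
\end{theorem}

Our central result concerns the last minima. For even $p$ the minima come in pairs $\pm x$, and in the next statement each pair is counted once.

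\begin{theorem}\label{T2}
Let $p\ge4$, and let $E_N$ be the level above which the mean number of minima equals one. Then
\[
E_N=\Eth+(a_p\epsilon_p+o(1))N^{2/3}.
\]
The point process formed by the values
\[
\frac{\epsilon_p^2}{8a_p}\,N^{1/3}\,\big(V(x)-E_N\big),\qquad x\ \text{a local minimum of }V,
\]
converges in law to the Poisson process on $\mathbb{R}$ with intensity $e^{-y}dy$. The energy $V_{\rm top}$ of the highest local minimum satisfies, for every real $y$,
\[
\Prob\Big\{\frac{\epsilon_p^2}{8a_p}N^{1/3}(V_{\rm top}-E_N)\le y\Big\}\longrightarrow \exp(-e^{-y}).
\]
\end{theorem}

This level also has a topological meaning.

\begin{theorem}\label{T3}
Let $p\ge4$, and let $E_{\rm con}$ be the supremum of the levels $E$ for which $\{V\le E\}$ is disconnected. Then $(E_{\rm con}-\Eth)/N^{2/3}\to a_p\epsilon_p$ in probability.
\end{theorem}

We now place these statements among earlier work. The reduction of mean counts to GOE eigenvalues is due to Fyodorov \cite{Fyo04} and to Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC}. The latter paper shows that, for fixed $\eta>0$, there are typically no stationary points of bounded index above $\Eth+\eta N$. The role of the Tracy--Widom law was found in \cite{FN,Fyo}. Formula (\ref{total}) appears in \cite{Fyo}, with a prefactor, as a consequence of the tail expansions of \cite{DM,BEMN}. Related studies near the threshold in the physics literature are \cite{BKL,GK}.

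For typical samples, Subag \cite{Sub} proved concentration of the number of stationary points at energy densities strictly between the ground state and the threshold. This determines $\cN_m$ up to a factor $e^{o(N)}$. Auffinger and Gold \cite{AG} treated saddles of fixed index below the threshold. Subag and Zeitouni treated all energies for large $p$, without a restriction on the index \cite{SZ2}, and found Poisson statistics for the \emph{lowest} minima \cite{SZ1}. Theorem \ref{T2} is the counterpart of the last result at the other end of the set of minima.

A new difficulty appears above the threshold. There a stationary point is a minimum only if its Hessian makes a large deviation, whose probability at the level $E_N$ is $e^{-N\Sigma+o(N)}$. Hessians at different points are correlated, and we need joint probabilities of these deviations, in some cases up to a factor $1+o(1)$. Moreover, the highest minima are very nearly degenerate, so the method of \cite{SZ1}, which follows minima under a perturbation of the field, does not carry over. We use instead that the Kac--Rice weight of a minimum is a log-concave function of the Hessian. In the Appendix we bound correlations of log-concave functions by a transportation cost. In Sec.~\ref{S2} we show that this cost is $O(N^{11/12})$, which is smaller than the logarithm of the probability. Sec.~\ref{S3} treats the many-point Kac--Rice formula, building on the two-point computation of \cite{Sub}. The theorems are proved in Sec.~\ref{S4}.

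\subsection{The Kac--Rice formula for minima of a given depth}

Write $n=N-1$ and $f=V/\sqrt N$, regarded as a homogeneous polynomial on $\mathbb{R}^N$. We call $t(x)=-f(x)/a_p$ the \emph{depth} of $x$. High minima have small depth, and the threshold is at $t=2\sqrt N$.

By GOE$_n$ we mean the law $\gamma\propto e^{-\Tr W^2/4}dW$ on real symmetric $n\times n$ matrices. It is the standard Gaussian measure for the norm $|W|^2=\frac12\Tr W^2$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $P_n(t)=\Prob\{\lambda_1\le t\}$. At a fixed point the spherical Hessian of $f$ is $\sqrt{p(p-1)}\,(t-W)$, where $W$ is GOE$_n$, and $t$, $W$ and the gradient are independent \cite{ABC,Fyo}.

Let $\detp A=\det A$ if $A$ is positive definite and $\detp A=0$ otherwise. This function is log-concave and nondecreasing in $A$. Put $D_n(t)=\E\detp(t-W)$. By Pr\'ekopa's theorem $D_n$ is log-concave. The joint density of the eigenvalues gives
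\begin{equation}\label{DK}
D_n(t)=K_n(t)P_{n+1}'(t),\qquad K_n(t)=\frac{Z_{n+1}\,e^{t^2/4}}{(n+1)Z_n}=2^{n/2+1}\,\Gamma\Big(\frac{n+1}{2}\Big)e^{t^2/4},
\end{equation}
where $Z_n=\int_{\mathbb{R}^n}\prod_{i<j}|x_i-x_j|\,e^{-\sum x_j^2/4}dx$. We also write
\[
L_n(t)=-\ln P'_{n+1}(t),\qquad \beta_n(t)=-L_n'(t)=\frac{D_n'(t)}{D_n(t)}-\frac t2 .
\]
The function $\beta_n$ is decreasing. By the Kac--Rice formula, the mean density of minima with respect to depth is the log-concave function
\begin{equation}\label{rho}
\rho(t)=2\sqrt2\,a_p\,(p-1)^{n/2}\,e^{-Bt^2/4}\,P_N'(t).
\end{equation}
For saddles of index one, $P_N'$ is replaced by the density of the second eigenvalue of GOE$_N$ \cite{ABC,Fyo}.

Besides the Kac--Rice formula \cite{AW} and the fact that $f$ is almost surely a Morse function, we use the following known results.

\begin{itemize}
\item[(F1)] \emph{Rigidity} \cite{EYY}. Let $\bar\lambda_j$ be the upper $j/n$-quantile of the semicircle law on $[-2\sqrt n,2\sqrt n]$, and $\hat\jmath=\min(j,n+1-j)$. With probability $1-O(n^{-10})$, $|\lambda_j-\bar\lambda_j|\le n^{1/10}n^{-1/6}\hat\jmath^{-1/3}$ for all $j$.
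\item[(F2)] A probability measure $\mu$ with a log-concave density with respect to $\gamma$ satisfies $\operatorname{Var}_\mu\Phi\le\int|\nabla\Phi|^2d\mu$. Any other probability measure $\nu$ can be coupled to $\mu$ with mean square distance at most twice the relative entropy of $\nu$ with respect to $\mu$ \cite{BGL}.
\item[(F3)] \emph{Gaussian H\"older inequality} \cite{CDP}. If $X_1,\dots,X_k$ are jointly Gaussian standard vectors whose joint covariance is at most $q$ times the identity, then $\E\prod F_i(X_i)\le\prod\|F_i\|_{L^q(\gamma)}$ for $F_i\ge0$.
\end{itemize}

The letters $c,C$ denote positive constants independent of $N$, which may change from line to line.

\section{GOE matrices pushed below their spectral edge}\label{S2}

We write $t=\sqrt n\,(2-\epsilon)$ and call $t$ \emph{admissible} if
\[
c\,n^{-1/2}\le\epsilon\le C\,n^{-1/3},
\]
with arbitrary fixed constants. All estimates are uniform over admissible $t$. Changing $n$ by a bounded amount preserves admissibility. At a minimum of depth $t$ the matrix $W$ has the law
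\[
\mu_t(dW)=\frac{\detp(t-W)}{D_n(t)}\,\gamma(dW),
\]
whose expectation we denote by $\E_t$. Gaussian integration by parts and rotational invariance give
\begin{equation}\label{mean}
\E_t W=-\frac{2D_n'(t)}{nD_n(t)}\,\mathbf{1}.
\end{equation}

\subsection{The force on the wall and the displacement of eigenvalues}

\begin{proposition}\label{P4}
For admissible $t$ the following hold.
\begin{itemize}
\item[(a)] $\beta_n(t)\sim n^{3/2}\epsilon^2/8$ and $L_n(t)\sim n^2\epsilon^3/24$.
\item[(b)] For fixed $\zeta>0$,
\[
\E_t\Tr(t+\zeta\epsilon\sqrt n-W)^{-1}=\sqrt n\,\Big[1+\sqrt\epsilon\,\Big(\frac{1/2-\zeta}{\sqrt\zeta}+o(1)\Big)\Big].
\]
\item[(c)] There is a rotationally invariant coupling $W\sim\gamma$, $W-\Delta\sim\mu_t$, in which the two matrices have common eigenvectors and their ordered eigenvalues differ by $\Delta_j\ge0$, with
\[
\E\sum_j\Delta_j\le Cn^{3/2}\epsilon^2\le Cn^{5/6},\qquad
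\E\sum_j\Delta_j^2\le Cn^2\epsilon^{13/4}\le Cn^{11/12}.
\]
\end{itemize}
\end{proposition}

Part (a) is the left Tracy--Widom tail, in agreement with \cite{DM,BEMN}. We prove it because we need the derivative, in a regime between the edge and the bulk. In (c), the general bound (F2) would give only the order $n^2\epsilon^3$, which is not enough for our purposes.

\begin{proof}
\emph{Step 1: the coupling.} Any density of the form $\prod_{i<j}(x_i-x_j)_+\prod_j w(x_j)$ is multivariate totally positive of order two. Reweighting it by a coordinatewise nonincreasing function therefore makes it stochastically smaller \cite{KR}. In particular the eigenvalues $x_j$ under $\mu_t$ are dominated by the GOE$_n$ eigenvalues $\lambda_j$.

For a lower bound let $l=\lceil C_0n\epsilon^{3/2}\rceil$ and let $\lambda'_i$ be the eigenvalues of GOE$_{n+l}$. For large $C_0$, (F1) shows that $\lambda'_l\le t$ with probability $1-O(n^{-10})$. We condition on this event. Given $\lambda'_1,\dots,\lambda'_l$, the density of the other $n$ eigenvalues with respect to the eigenvalue law of $\mu_t$ is proportional to
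\[
\prod_j\Big[\frac{(\lambda_l'-x_j)_+}{t-x_j}\prod_{i<l}(\lambda_i'-x_j)_+\Big],
\]
which is nonincreasing. By Strassen's theorem there is a coupling with $\lambda'_{l+j}\le x_j\le\lambda_j$ for all $j$. Set $\Delta_j=\lambda_j-x_j$, and give both matrices the same independent Haar distributed eigenvectors.

The quantile function of the semicircle law on $[-2,2]$ has derivative $O(\min(s,1-s)^{-1/3})$ at $s$. As $l\ge cn^{1/4}$, (F1) applied to $\lambda$ and $\lambda'$ gives
\begin{equation}\label{point}
\Delta_j\le C\,l\,n^{-1/6}\hat\jmath^{-1/3}\quad\text{for all }j,
\end{equation}
outside an event of probability $O(n^{-10})$. By the Cauchy--Schwarz inequality that event is negligible in the expectations below. From (\ref{mean}) and (\ref{point}),
\begin{equation}\label{apriori}
2D_n'/D_n=\E\sum_j\Delta_j\le Cl\sqrt n=o(n^{3/2}).
\end{equation}

\emph{Step 2: the loop equation.} Put $y_j=x_j/\sqrt n$ and $w=2-\epsilon$, and define
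\[
S(z)=\frac1n\sum_j\frac1{z-y_j},\qquad s(z)=\E_tS(z),\qquad h(z)=s(z)-\frac z2 .
\]
Then $\beta_n(t)=\sqrt n\,h(w)$. The eigenvalue density vanishes at $y_j=w$, so integration by parts against the vector field $\big((z-y_j)^{-1}\big)_j$ has no boundary term. It gives
\begin{equation}\label{loop}
h(z)^2=\frac{z^2}{4}-1+\frac2n\,\frac{h(w)-h(z)}{z-w}+\frac{s'(z)-1}{n}-\E_t\big(S(z)-s(z)\big)^2 .
\end{equation}
Let $\eta=\max\{\epsilon,(2|h(w)|/n)^{1/2}\}$, which tends to zero by (\ref{apriori}). Rescale by
\[
z=w+\eta\zeta,\qquad H(\zeta)=\frac{h(z)}{\sqrt\eta},\qquad b_1=\frac\epsilon\eta,\qquad b_2=\frac{2h(w)}{n\eta^2},
\]
so that $\max(b_1,|b_2|)=1$. Let $\zeta$ range over a compact subset of $\mathbb{C}\setminus(-\infty,0]$. Then $|z-y|\ge c|w+i\eta-y|\ge c\eta$ for $y\le w$. Also
\[
\Lambda:=\E_t\frac1n\sum_j|w+i\eta-y_j|^{-2}=\frac{|\operatorname{Im}s(w+i\eta)|}{\eta}\le\frac{1+|H(i)|}{\sqrt\eta}.
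\]
Hence $|s'(z)|\le C\Lambda$, which implies $|H(\zeta)|\le C(1+|H(i)|)$. By (F2), $\E_t|S-s|^2\le C\Lambda/(n\eta)^2$. Dividing (\ref{loop}) by $\eta$ we obtain
\[
H(\zeta)^2=\zeta-b_1+\frac{b_2}\zeta+O\Big(\eta+\frac{1+|H(i)|}{n\eta^{3/2}}+\frac{1+|H(i)|}{n^2\eta^{7/2}}\Big).
\]
Since $\eta\ge cn^{-1/2}$, the choice $\zeta=i$ shows that $H(i)$ is bounded, and so the error tends to zero.

Pass to a subsequence along which $b_1$, $b_2$ and $H$ converge. In the limit $H^2=(\zeta^2-b_1\zeta+b_2)/\zeta$, where $H$ is holomorphic in the slit plane and real on $(0,\infty)$. Reality forces $b_2\ge b_1^2/4$. A strict inequality would give $H^2$ simple non-real zeros, which is impossible. Thus $b_2=b_1^2/4$, and the normalization gives $b_1=1$, $b_2=1/4$. In particular $\eta=\epsilon$ for large $n$. Since $h$ decreases on $(w,\infty)$, the limit is $H=(1/2-\zeta)/\sqrt\zeta$. This proves (b) and the formula for $\beta_n$.

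\emph{Step 3: the remaining claims.} Fix a small $u>0$ and let $t_0=2\sqrt n-u$. The largest eigenvalue of GOE$_{n+1}$ is $2\sqrt n+o(1)$ in probability, so $P_{n+1}'\ge1$ somewhere in $[t_0,t_0+2u]$. Therefore $L_n(t_0)\le2u\beta_n(t_0)\le u^3\sqrt n$. On the other hand $P'_{n+1}$ is a probability density with logarithmic derivative at least $-s/2$ at $s$, so $L_n(t_0)\ge-C\ln n$. Integrating $\beta_n$ from $t$ to $t_0$ and letting $u\to0$ completes (a).

The first bound in (c) follows from (a) and the equality in (\ref{apriori}). For the second, use (\ref{point}) for both factors of $\Delta_j^2$ when $\hat\jmath\le n\epsilon^{3/4}$, and for one factor otherwise:
\[
\E\sum_j\Delta_j^2\le Cl^2\epsilon^{1/4}+Cl\,n^{-1/2}\epsilon^{-1/4}\,\E\sum_j\Delta_j\le Cn^2\epsilon^{13/4}.\qedhere
\]
\end{proof}

\subsection{Powers of the determinant and bordered matrices}

\begin{lemma}\label{L5}
Fix integers $j,k\ge1$, and let $G$ be GOE$_m$ with $m=N-k$. For $0\le s\le N$,
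\begin{equation}\label{insert}
\E\{\detp(s-G)^j\}\le N^CK_n(s)^j\,P_{m+j}(s+1/N).
\end{equation}
For admissible $t$,
\begin{equation}\label{powers}
\E\Big\{\Big(\frac{\detp(t-G)}{D_n(t)}\Big)^j\Big\}\le \exp\big\{(j-1)L_n(t)+CN^{1/3}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
In the eigenvalue integral for $P_{m+j}(s+1/N)$, keep only the configurations with the first $m$ variables below $s$ and the last $j$ in $[s,s+1/N]$. The interaction between the two groups is at least $\detp(s-G)^j$. The remaining factors, including $Z_m/Z_{m+j}$, integrate to at least $N^{-C}K_n(s)^{-j}$. This is (\ref{insert}).

By interlacing, $P_{m+j}\le P_{m+1}$. By Proposition \ref{P4}(a), $\beta_m\ge1$ on $(-\infty,t+1/N]$ and $\beta_m(t)\le N$. Hence $P_{m+1}(t+1/N)\le CP'_{m+1}(t)$, and (\ref{insert}) gives
\[
\E\{\detp(t-G)^j\}\le N^CK_n(t)^{j-1}D_m(t).
\]
Since $K_n/D_n=e^{L_n}$, it remains to prove $D_m(t)\le e^{CN^{1/3}}D_{m+1}(t)$ and to iterate this bound. Separating one eigenvalue,
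\[
\frac{D_{m+1}(t)}{D_m(t)}=\frac{1}{m+1}\int_{-\infty}^t\frac{(t-s)\,\E_t|\det(s-G)|}{K_m(s)}\,ds,
\]
where $\E_t$ now refers to size $m$. Let $\nu$ be the semicircle law on $[-\sqrt m,\sqrt m]$. Its potential $U(x)=\int\ln|s-x|\,\nu(ds)$ has Lipschitz constant $2/\sqrt m$. Jensen's inequality gives
\[
\ln\frac{D_{m+1}(t)}{D_m(t)}\ge\E_t\Tr U(G)-\int\ln K_m\,d\nu-C\ln N .
\]
By Proposition \ref{P4}(c), replacing $\E_t$ by $\E$ changes the right side by $O(N^{1/3})$. By (F1), we may then replace the empirical spectral measure by the semicircle law on $[-2\sqrt m,2\sqrt m]$, at a cost $O(N^{1/10})$. On its support, $m$ times the potential of that law equals $\frac m2\ln(m/e)+s^2/4=\ln K_m(s)+O(\ln N)$. So the main terms cancel.
\end{proof}

The next lemma will exclude pairs of nearby high minima.

\begin{lemma}\label{L6}
Let $\epsilon$ be of exact order $n^{-1/3}$. Let $W\sim\mu_t$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb{R}^n$. Then
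\[
\Prob\big\{\xi^T(t-W)^{-1}\xi\le\sqrt n\,(1+\sqrt\epsilon/6)\big\}\le e^{-c\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $A=t-W$, $q=\sqrt n(1+\sqrt\epsilon/6)$, $\eta=\epsilon\sqrt n/8$ and $\Phi(W)=\int_\eta^{2\eta}\Tr(A+s)^{-1}ds$. Given $W$, the exponential Chebyshev inequality bounds the probability by
\[
e^{\eta q/2}\det\big(1+\eta(A+\eta)^{-1}\big)^{-1/2}=e^{(\eta q-\Phi)/2}.
\]
Proposition \ref{P4}(b) with $\zeta=1/4$ gives $\E_t\Phi\ge\eta\sqrt n(1+\sqrt\epsilon/3)\ge\eta q+2c_1\sqrt n$ for some $c_1>0$. It suffices to bound the probability of $\Omega=\{\Phi\le\E_t\Phi-c_1\sqrt n\}$.

We use a standard argument for lower tails of convex functions, cf.\ \cite{BG}. The function $\Phi$ is convex on the support of $\mu_t$, and
\[
|\nabla\Phi|^2\le2\eta^2\Tr(A+\eta)^{-4}\le2\eta^{-1}\Tr(A+\eta)^{-1}.
\]
By Proposition \ref{P4}(b) the mean of this is $O(n^{1/3})$. Couple $W\sim\mu_t$ with $W'\sim\mu_t(\cdot\,|\,\Omega)$ as in (F2). Then
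\[
c_1\sqrt n\le\E\{\Phi(W)-\Phi(W')\}\le\E\langle\nabla\Phi(W),W-W'\rangle\le Cn^{1/6}\sqrt{-\ln\mu_t(\Omega)} .
\]
Thus $\mu_t(\Omega)\le e^{-cn^{2/3}}$.
\end{proof}

\subsection{Mean density of minima: large-$N$ asymptotics above the threshold}

By (\ref{rho}) and Proposition \ref{P4}(a), for admissible $t$,
\begin{equation}\label{rhoas}
\ln\rho(t)=N\Sigma+Bn\epsilon-(1+o(1))\frac{n^2\epsilon^3}{24},\qquad
(\ln\rho)'(t)=(1+o(1))\frac{n^{3/2}\epsilon^2}{8}-B\sqrt n .
\end{equation}
There are two scaling regimes. For $t=2\sqrt n-u$ with fixed $u>0$, we have
\[
\ln\rho=N\Sigma+\sqrt n\,(Bu-u^3/24+o(1)),
\]
and $Bu-u^3/24$ is maximal at $u=\sqrt{8B}$. As $\rho$ is log-concave, this proves (\ref{total}). It also shows that every fixed neighbourhood of $u=\sqrt{8B}$ carries a fraction $1-o(1)$ of $\int\rho$.

In the second regime $\epsilon$ is of order $N^{-1/3}$. There $(\ln\rho)'$ is of order $N^{5/6}$ and is constant up to a factor $1+o(1)$ on intervals of unit length. By log-concavity, $\int_{-\infty}^t\rho\sim\rho(t)/\beta_n(t)$. Let $\iota=2$ for even $p$ and $\iota=1$ for odd $p$. Define $t_*$ by $\int_{-\infty}^{t_*}\rho=\iota$, so that $E_N=-a_p\sqrt N\,t_*$. By (\ref{rhoas}), $t_*$ corresponds to $\epsilon\sim\epsilon_pN^{-1/3}$, which gives the formula for $E_N$ in Theorem \ref{T2}. With $\beta_*=\epsilon_p^2N^{5/6}/8$ we also get
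\begin{equation}\label{intensity}
\frac1\iota\int_{-\infty}^{t_*-y/\beta_*}\rho(t)\,dt\longrightarrow e^{-y}\qquad(y\in\mathbb{R}).
\end{equation}

\section{Correlations between minima}\label{S3}

\subsection{The many-point formula}

Fix $k\ge2$. For linearly independent unit vectors $x_1,\dots,x_k$, write $r_{ij}=x_i\cdot x_j$ for their overlaps. We call the value and the gradient of $f$ at $x_i$ the \emph{jet} at $x_i$. Let $M_i$ be the Hessian there, divided by $\sqrt{p(p-1)}$. By the Kac--Rice formula, the mean density of ordered $k$-tuples of minima, with respect to the depths $t_i$ and the uniform probability measure for each $x_i$, is
\begin{equation}\label{KRk}
\cJ\,\cD\,\prod_i\rho(t_i),\qquad \cD=\E\Big\{\prod_i\frac{\detp M_i}{D_n(t_i)}\,\Big|\,\text{jets}\Big\}.
\end{equation}
Here $\cJ$ is the joint density of the jets divided by the product of their individual densities. Both $\cJ$ and $\cD$ are evaluated at zero gradients and depths $t_i$.

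Let $\cV$ be the span of the $x_i$, let $m=N-k$, and let $e,e'$ run over an orthonormal basis of $\cV^\perp$. The restrictions to $\cV$ of
\[
f,\qquad \frac{\partial_ef}{\sqrt p},\qquad \frac{\partial_e\partial_{e'}f}{\sqrt{p(p-1)(1+\delta_{ee'})}}
\]
involve disjoint sets of coefficients. They are independent fields with covariances $(x\cdot y)^p$, $(x\cdot y)^{p-1}$ and $(x\cdot y)^{p-2}$. Accordingly
\begin{equation}\label{block}
M_i=\begin{pmatrix}t_i-G_i&Y_i\\ Y_i^T&Q_i\end{pmatrix},
\end{equation}
and given the jets the three families $(G_i)$, $(Y_i)$, $(Q_i)$ are independent. The $G_i$ are GOE$_m$ matrices with correlations $r_{ij}^{p-2}$, unaffected by the conditioning. The $m$ rows of the border $(Y_1,\dots,Y_k)$ are independent, identically distributed, centred Gaussian vectors. The corners $Q_i$, of size $k-1$, are determined by $f|_{\cV}$.

Throughout we put $\delta_N=N^{-1/2}\ln N$.

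\subsection{Nearly orthogonal points}

\begin{proposition}\label{P7}
Let $\delta=\max_{i\ne j}|r_{ij}|$ be smaller than a suitable constant depending on $p$ and $k$, and let all $t_i$ be admissible.
\begin{itemize}
\item[(a)] If $p\ge4$, then $\cJ\cD\le\exp\{o(1)+CN^{11/12}\delta^2+CN\delta^4\}$. Moreover $\cJ\cD\to1$ uniformly for $\delta\le\delta_N$.
\item[(b)] If $p=3$, $k=2$ and $t_i=2\sqrt n-O(1)$, then $\cJ\cD\le\exp\{o(1)+CN^{3/8}\delta+CN\delta^3\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Euclidean derivatives of $f$ of orders $i$ and $j$, taken at two different points, have covariance $O(\delta^{(p-i-j)_+})$. The directions in $\cV^\perp$ contribute to $\cJ$ the factor $\det(r_{ij}^{p-1})^{-m/2}=e^{O(N\delta^{2p-2})}$. The normalized jets of $f|_\cV$ have covariance $\mathbf 1+O(\delta^{p-2})$. The value--value block of its inverse is $\mathbf 1+O(\delta^p)$, and the value--gradient block is $O(\delta^{p-1})$. Hence
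\begin{equation}\label{Jsmall}
\ln\cJ=O(\delta^{p-2}+N\delta^p).
\end{equation}
The same estimates and Gaussian regression show the following. A row of $Y_i$ has conditional covariance $C_i=\mathbf 1+O(\delta^{2p-4})$, and its covariance with the same row of $Y_j$ is $O(\delta^{p-3})$. The matrix $Q_i-t_i$ has conditional mean $O(\delta^{p-2}\sqrt N)$ and bounded variance.

Multiply the last $k-1$ rows and columns of $M_i$ by $C_i^{-1/2}$. This changes $\detp M_i$ by a factor $1+O(\delta^{2p-4})$. Each border is now standard Gaussian, and the corner is $t_i+A_i$, where $A=(A_1,\dots,A_k)$ is Gaussian with mean $O(\delta^{p-2}\sqrt N)$ and bounded variance. Let $F(A)$ be the expectation of $\prod_i\detp M_i/D_n(t_i)$ for these new matrices, with $A$ frozen. Then $F$ is nondecreasing in each $A_i$, and
\[
\cD=(1+O(\delta^{2p-4}))\,\E F(A).
\]

(a) Let $\bar F(A)$ be the average of $F$ after adding independent GOE$_{k-1}$ matrices to the $A_i$. Then
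\[
\bar F(A)=\E\prod_i g_i(W_i-A_i),\qquad g_i(W)=\frac{\detp(t_i-W)}{D_n(t_i)},
\]
where each $W_i$ is exactly GOE$_n$ and $A_i$ is padded with zeros.

Let $\Theta$ act on symmetric matrices by multiplying the $m\times m$ block by $k\delta^{p-2}$ and all other entries by $1/2$. The joint covariance of $(W_i)$ dominates the direct sum of $k$ copies of $\mathbf 1-\Theta$. We can therefore write $W_i=X_i+(\mathbf 1-\Theta)^{1/2}\xi_i$, where the $\xi_i$ are GOE$_n$, independent of each other and of $(X_i)$, and each $X_i$ has covariance $\Theta$.

Integrate out the $\xi_i$ and apply Lemma \ref{LA} of the Appendix, with the coupling of Proposition \ref{P4}(c). By rotational invariance, each row of $\Delta$ has mean square length $O(N^{-1/12})$. So the cost in that lemma is at most
\[
T=C\delta^2N^{11/12}+CN^{-1/12}.
\]
By (\ref{mean}), the linear term in that lemma is $O(N^{-1/6}\|A\|)$. H\"older's inequality with exponents $k$, and Jensen's inequality, give respectively
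\[
\bar F(A)\le\exp\{CT+CN^{-1/6}\|A\|\},\qquad \bar F(0)\ge e^{-kT}.
\]
A GOE$_{k-1}$ matrix has norm at most $\ln N$ with probability $1-o(1)$. By monotonicity,
\begin{equation}\label{Fup}
F(A)\le(1+o(1))\bar F(A+\ln N)\le\exp\{o(1)+CT+CN^{-1/6}\|A\|\}.
\end{equation}
Averaging over $A$ and using (\ref{Jsmall}) gives the upper bound.

If $\delta\le\delta_N$, then $T\to0$. By (\ref{Fup}) and $\bar F(0)\ge1-o(1)$, the function $F$ tends to $1$ in $L^1$ of the standard Gaussian measure on the space of corners, which has fixed dimension. Any bounded set of corners lies above some ball in the matrix order. So monotonicity gives $F\ge1-o(1)$ uniformly on bounded sets. The actual corners $A$ are tight, and therefore $\cD\to1$. Finally $\cJ\to1$ by (\ref{Jsmall}).

(b) For $p=3$ the borders $Y_1,Y_2$, which are now vectors, are strongly correlated, so we insert independent noise in them. Let $\theta=N^{-1/4}$ and $\tilde Y=\sqrt{1-\theta}\,Y+\sqrt\theta\,\xi$, with a new standard vector $\xi$. For positive definite $R$, convexity gives
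\[
(q-Y^TR^{-1}Y)_+\le\E_\xi(q-\tilde Y^TR^{-1}\tilde Y)_++\theta\Tr R^{-1}.
\]
Also $\det R\,\Tr R^{-1}\le\sqrt N\det(R+N^{-1/2})$. If $\tilde M_i$ denotes $M_i$ with the border $\tilde Y_i$, the Schur complement formula yields
\begin{equation}\label{p3}
\detp M_i\le\E_\xi\detp\tilde M_i+\theta\sqrt N\,\detp(t_i+N^{-1/2}-G_i).
\end{equation}
The last term has mean $O(\theta D_n(t_i))$. To see this, note that $D_n'/D_n$ and $D_{n-1}'/D_{n-1}$ are now $O(\sqrt N)$. Add $C_1\sqrt N$ to one diagonal entry of $t_i-W$. By Lemma \ref{LA} with $q=1$, the mean of $\detp$ is then at most $CD_n$. By the Schur formula it is at least $C_1\sqrt ND_{n-1}-D_{n-1}'\ge\sqrt ND_{n-1}$, for large $C_1$.

We now repeat the upper bound in (a), applying Lemma \ref{LA} with $q=2$ to each term of (\ref{p3}). This time $\Theta$ multiplies the large block by $2\delta$ and the other entries by $1-\theta$. Proposition \ref{P4}(c) gives $\E|\Delta|^2\le CN^{3/8}$, so the cost is at most $C\delta N^{3/8}+C\theta^{-1}N^{-5/8}$. The mean of $A$ adds $O(N^{1/3}\delta)$ to the exponent. Together with (\ref{Jsmall}) this proves (b).
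\end{proof}

For independent uniform points, $\Prob\{\delta\ge s\}\le k^2e^{-Ns^2/2}$. We fix $\delta_0=\delta_0(p,k)>0$ so small that this decay dominates the terms $CN\delta^4$ and $CN\delta^3$ for $\delta\le\delta_0$. Let $I$ be a set of admissible depths and $M=\int_I\rho$. For $p\ge4$, the mean number of $k$-tuples of minima with depths in $I$ is then
\begin{equation}\label{orth}
(1+o(1))M^k\quad\text{for }\delta\le\delta_N,\qquad\qquad o(M^k)\quad\text{for }\delta_N<\delta\le\delta_0 .
\end{equation}
In case (b), the mean number of pairs with $\delta\le\delta_0$ is at most $(1+o(1))M^2$.

\subsection{One pair with a large overlap}

\begin{proposition}\label{P8}
Consider either of the following cases:
\begin{itemize}
\item[(A)] $p\ge3$, $k=2$, and $I=[2\sqrt n-u_2,2\sqrt n-u_1]$ with fixed $0<u_1<u_2$;
\item[(B)] $p\ge4$, $k\ge2$, and $I=[t_*-y/\beta_*,t_*+y/\beta_*]$ with fixed $y>0$.
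\end{itemize}
The mean number of $k$-tuples of minima with depths in $I$, with $\delta_0\le|r_{12}|<1$, and with all other overlaps at most $\delta_N$ in modulus, is $o(M^k)$, where $M=\int_I\rho$.
\end{proposition}

\begin{proof}
Write $r=r_{12}=\cos\alpha$, $t=\max I$, $L=L_n(t)$ and $D=D_n(t)$. The symbol $\cE$ denotes a factor $e^{O(\sqrt N)}$ in case (A) and $e^{O(N^{1/3})}$ in case (B). In both cases $\rho(t)=\cE M$.

We may assume that $\alpha\le\pi-c$. For even $p$ this follows by changing the sign of $x_2$. For odd $p$, a pair with $|x_1+x_2|\le\eta$ forces $\sup|\nabla f|\ge c\sqrt N/\eta$. The mean of this supremum is $O(\sqrt N)$, so for small $\eta$ Gaussian concentration bounds the probability by $e^{-cN/\eta^2}$. Almost surely there are at most $2p^N$ stationary points \cite{CaS}. Such tuples are therefore negligible if $\eta$ is small enough.

\emph{Step 1: the density of the jets.} Let $\phi$ be the restriction of $f$ to the great circle through $x_1,x_2$, parametrized so that these points are at $0$ and $\alpha$. Let $\phi_e$ be the restriction of $\partial_ef$, for $e$ in an orthonormal basis of $\{x_1,x_2\}^\perp$ which extends the chosen basis of $\cV^\perp$.

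We apply the Kac--Rice formula without conditioning on $t_1-t_2$. Thus we condition on the vector $J'$, made of the two gradients and $\bar f=(\phi(0)+\phi(\alpha))/2$, and on the vector $J''$ of the jets at $x_3,\dots,x_k$. We integrate $-\bar f/a_p,t_3,\dots,t_k$ over $I$, and keep the indicator of $t_1,t_2\le t$ inside the conditional expectation. The independence in (\ref{block}) still holds. Put
\[
\cD'=D^{-k}\,\E\Big\{\mathbf 1_{t_1,t_2\le t}\prod_i\detp M_i\,\Big|\,J',J''\Big\}.
\]

The vector $J'$ is linearly equivalent to
\[
\hat J=\Big(\bar f,\ \phi'(0),\ \frac{\phi'(\alpha)-\phi'(0)}{\alpha},\ \Big(\phi_e(0),\frac{\phi_e(\alpha)-\phi_e(0)}{\alpha}\Big)_e\Big).
\]
Its covariance consists of one $3\times3$ block and $N-2$ equal $2\times2$ blocks. These extend smoothly to $\alpha=0$. They are nondegenerate on $[0,\pi-c]$, by Hermite interpolation for binary forms of degrees $p$ and $p-1$.

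The density of $J'$ is computed as in \cite{Sub}. Set
\[
R=\sum_{j=0}^{p-2}r^{2j},\qquad \varrho=r^{p-2},\qquad \chi(r)=\frac{(R-1)\varrho}{(1+\varrho)(R+(p-1)\varrho)} .
\]
Regression on $\phi'(0)$ and $\phi'(\alpha)$ shows that the conditional variance of $\bar f$ is
\[
\frac12\Big[1+r^p-\frac{p\,r^{2p-2}(1-r^2)}{1-r^p+(p-1)r^{p-2}(1-r^2)}\Big]=\frac{1}{2(1-\chi(r))}.
\]
Compared with two independent jets, the transverse derivatives contribute the factor $(1-r^{2p-2})^{-(N-2)/2}$. The density of $(\phi'(0),\phi'(\alpha))$ is at most $C/\alpha$. The angle between two uniform points has density at most $C\sqrt N\sin^{N-2}\alpha$. Altogether the pair carries a relative weight of at most
\[
\cE\,e^{N\psi(r)}\,\frac{d\alpha}{\alpha},\qquad \psi(r)=-\frac12\ln R+\frac{a_p^2t^2}{N}\chi(r).
\]

Now suppose that $k>2$, so $p\ge4$. Let $\omega$ be the largest length of the projections of $x_3,\dots,x_k$ on the plane of $x_1,x_2$. (If $k=2$ put $\omega=0$.) For $j\ge3$ and a unit vector $v$,
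\begin{equation}\label{cross}
\E\{\partial_vf(x_j)\,f(x)\}=p\,(x_j\cdot x)^{p-1}(v\cdot x).
\end{equation}
On the arc from $x_1$ to $x_2$ we have $|x_j\cdot x|\le C\delta_N$. The entries of $\hat J$ are averages over this arc of derivatives of order at most two, and in those of order two one derivative is tangent to the arc. Differentiating (\ref{cross}), we see that the cross-covariances between $\hat J$ and the other jets have operator norm at most
\[
\kappa=C\delta_N(\omega+\delta_N).
\]
The same bound holds between two of the other jets. The total dimension is $O(N)$, and so is the quadratic form in the Gaussian density. Hence the joint density exceeds the product of the densities by at most $e^{CN\kappa}$.

For uniform $x_3,\dots,x_k$ we have $\Prob\{\omega\ge s\}\le Ce^{-cNs^2}$. So the mean of $e^{CN\kappa}$ is at most $e^{C\ln^2N}$, and the part of this mean coming from $\omega>N^{-1/5}$ is at most $e^{-cN^{3/5}}$. The quantity to be estimated is bounded by
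\begin{equation}\label{master}
\cE\,\rho(t)^k\int e^{N\psi(r)}\,\big\langle e^{CN\kappa}\sup\cD'\big\rangle\,\frac{d\alpha}{\alpha}.
\end{equation}
The brackets denote the integral over the allowed $x_3,\dots,x_k$, and the supremum is over the conditioned values.

\emph{Step 2: the exponent $\psi$.} We claim that
\begin{equation}\label{psi}
\psi(r)\le-c\quad\text{for }|r|\ge\delta_0,\qquad\qquad N\psi(r)+L\le-\ln\rho(t)+CN\alpha^2+C .
\end{equation}
The inequality of arithmetic and geometric means gives $(p-1)|\varrho|<R<p-1$. If $\varrho\le0$, then $\chi\le0$. If $\varrho>0$, then for fixed $R$ the expression for $\chi$ increases in $\varrho$ on $[0,R/(p-1)]$. Therefore
\[
4a_p^2\chi\le\frac{2(p-1)}{p}\,\frac{R-1}{p-1+R}\le\frac{R-1}{R+1}<\frac12\ln R .
\]
Since $t^2\le4N$ and $R\ge1+\delta_0^2$, the first claim follows. The second follows from (\ref{rho}), because $\psi$ is smooth in $r$ and $N\psi(1)=-\frac N2\ln(p-1)+Bt^2/4$.

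\emph{Step 3: the determinants.} Put $g_i=g(G_i)$, where $g(G)=\detp(t-G)/D$. By the Hadamard--Fischer inequality and monotonicity, $\detp M_i/D$ is at most $g_i$ times the product of the moduli of the diagonal entries of $Q_i$. At $x_1$ and $x_2$ we take the tangent of the circle as one of the basis vectors. One of these entries is then a multiple of $\phi''(0)$, and $|\phi''(0)|\le\alpha\sup|\phi'''|$ by Rolle's theorem. The boundedly many coefficients of $f|_\cV$ have conditional means $O(\sqrt N)$ and bounded variances. Thus
\begin{equation}\label{Had}
\cD'\le N^C\alpha\,\E\{g_1g_2\,g_3\cdots g_k\}.
\end{equation}

We remove the factors $g_3,\dots,g_k$ by the following rule. Let $G$ be GOE$_m$, jointly Gaussian with $G_3,\dots,G_k$ and with correlations $O(\delta_N^2)$ to them. Suppose that $F\ge0$ satisfies $\E F(G)\le e^{\Lambda}$ with $|\Lambda|\le CN$, and $\E F(G)^2\le e^{CN}$. Then
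\begin{equation}\label{rule}
\E\{F(G)\,g_3\cdots g_k\}\le\cE e^{\Lambda}.
\end{equation}
Indeed, (F3) applies with $q=1+C\delta_N^2$. Interpolating each $L^q$ norm between $L^1$ and $L^2$, and using (\ref{powers}) for the $g_i$, costs only a further factor $e^{CN\delta_N^2}$.

From $2g_1g_2\le g_1^2+g_2^2$, (\ref{powers}) and (\ref{rule}), we always have
\begin{equation}\label{D1}
\cD'\le\cE\,\alpha\,e^{L}.
\end{equation}
In case (A) we have $L=O(\sqrt N)$, so (\ref{master}), (\ref{psi}) and (\ref{D1}) finish the proof. From now on we are in case (B). Here $L\sim N\Sigma$, $\ln\rho(t)=O(\ln N)$, and $M$ tends to a positive constant.

\emph{Step 4: the angles $\alpha\ge N^{-3/10}$.} Let $\theta=(1+|\varrho|)/2=e^{-\tau}$, so that $\tau$ is of order $\alpha^2$. Since $1-\theta\gg\delta_N^2$, the correlation matrix of $(G_i)$ stays positive definite when $1-\theta$ is subtracted from its first two diagonal entries. Thus for $i=1,2$ we can write $G_i=\sqrt\theta X_i+\sqrt{1-\theta}\,\xi_i$, where all matrices are GOE$_m$ and $\xi_1,\xi_2$ are independent of each other and of $X_1,X_2,G_3,\dots,G_k$.

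Integrate out $\xi_1,\xi_2$, bound the product of the two resulting factors by the mean of their squares, and apply (\ref{rule}). We obtain
\[
\cD'\le\cE\,\alpha\,\Xi(\tau),\qquad \Xi(\tau)=\E_X\big(\E_\xi\, g(\sqrt\theta X+\sqrt{1-\theta}\,\xi)\big)^2 .
\]
By the Hermite expansion, $\Xi(\tau)=\sum_jw_je^{-j\tau}$ with $w_j\ge0$. So $\Xi$ is nonincreasing and log-convex. By (\ref{powers}), $\Xi(0)\le\cE e^L$ and $\E g\le\cE$. Lemma \ref{LA} with $q=2$ and Proposition \ref{P4}(c) give
\begin{equation}\label{decor}
\Xi(\tau)\le\cE\exp\Big\{\frac{CN^{11/12}}{1-e^{-\tau}}\Big\}.
\end{equation}

Let $\tau_0=N^{-1/24}$. For $\tau\ge\tau_0$, (\ref{decor}) gives $\Xi(\tau)\le e^{CN^{23/24}}$. By the first bound in (\ref{psi}), these angles contribute at most $e^{-cN}$ to (\ref{master}). For $\tau\le\tau_0$, log-convexity gives
\[
\Xi(\tau)\le\Xi(0)^{1-\tau/\tau_0}\,\Xi(\tau_0)^{\tau/\tau_0}\le\cE\exp\{L-cN^{25/24}\alpha^2\}.
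\]
By the second bound in (\ref{psi}), these angles contribute at most $\cE\exp\{-cN^{25/24-3/5}\}$. This tends to zero, as $25/24-3/5>1/3$.

\emph{Step 5: the angles $\alpha<N^{-3/10}$.} Here $e^{N\psi+L}\le e^{CN^{2/5}}$ by (\ref{psi}). By (\ref{D1}) and Step 1, the configurations with $\omega>N^{-1/5}$ are negligible. For the others it suffices to prove
\begin{equation}\label{D3}
\cD'\le\cE\,\alpha\,e^{L-c\sqrt N}.
\end{equation}
For $i=1,2$, let $q_i$ be the diagonal entry of $Q_i$, and $z_i$ the column of $Y_i$, belonging to the tangent of the circle. Up to the factor $\sqrt{p(p-1)}$, they are the values of $\phi''$ and of $(\phi_e')_{e\in\cV^\perp}$ at $0$ and at $\alpha$. If $M_i$ is positive definite and $t_i\le t$, then
\begin{equation}\label{schur}
z_i^T(t-G_i)^{-1}z_i\le q_i .
\end{equation}
The functions $\phi'$ and $\phi_e$ vanish at $0$ and $\alpha$. The trapezoidal rule and Taylor's formula give
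\[
\phi''(0)+\phi''(\alpha)=\frac{\alpha^2}{6}\big(\phi^{(4)}(0)+O(\alpha\|\phi\|)\big),\qquad
-\phi_e'(0),\ \phi_e'(\alpha)=\frac\alpha2\big(\phi_e''(0)+O(\alpha\|\phi_e\|)\big),
\]
where $\|\cdot\|$ is any norm on trigonometric polynomials of degree at most $p$.

First consider the limiting case in which $\alpha=0$ and $J''$ is absent. Expand $\phi(s)=\sum_jc_j\cos^{p-j}s\,\sin^js$, where the $c_j$ are independent with variances $\binom pj$. The conditions $\phi=\bar f$, $\phi'=\phi''=0$ at the origin mean $c_0=\bar f$, $c_1=0$, $c_2=p\bar f/2$. Treating $\phi_e$ in the same way, we find
\[
\E\{\phi^{(4)}(0)\,|\,\hat J\}=(3p^2-2p)c_0+(16-12p)c_2=-3p(p-2)\bar f,
\]
\[
\operatorname{Var}\{\phi_e''(0)\,|\,\hat J\}=2p(p-1)(p-2).
\]
In our case the covariances entering these regressions differ from their limiting values by $O(N^{-1/5})$ in operator norm. This follows from smoothness in $\alpha$, from Step 1, and from (\ref{cross}) with $\omega\le N^{-1/5}$. Consequently $z_i=\sigma_i\xi_i$, where $\xi_i$ is standard Gaussian in $\mathbb{R}^m$ and
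\[
\sigma_i^2=\tfrac12(p-2)\alpha^2\big(1+O(N^{-1/5})\big).
\]
Recall that $-\bar f/a_p\le2\sqrt N$. Outside an event $\Omega$ of conditional probability at most $e^{-cN^{3/5}}$, determined by $f|_\cV$, we also get
\[
\min(q_1,q_2)\le\tfrac12(q_1+q_2)\le\tfrac12(p-2)\alpha^2\big(\sqrt N+CN^{3/10}\big).
\]
The event $\Omega$ is independent of $(G_i)$. By the Cauchy--Schwarz inequality for the corner factors in (\ref{Had}), its contribution to $\cD'$ is at most $\cE\alpha e^{L-cN^{3/5}}$. Outside $\Omega$, (\ref{schur}) forces one of the two events
\[
\Omega_i=\big\{\xi_i^T(t-G_i)^{-1}\xi_i\le\sqrt N+CN^{3/10}\big\}.
\]
Since $N^{3/10}\ll N^{1/3}$, Lemma \ref{L6} in size $m$ gives $\E\{g_i\mathbf 1_{\Omega_i}\}\le\cE e^{-c\sqrt N}$. With (\ref{powers}) it follows that
\[
\E\{g_i^2\mathbf 1_{\Omega_i}\}\le\E\{g_i\mathbf 1_{\Omega_i}\}^{1/2}\,\E\{g_i^3\}^{1/2}\le\cE e^{L-c\sqrt N}.
\]
Finally
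\[
\E\{\mathbf 1_{\Omega_1}g_1g_2\cdots g_k\}\le\E\{\mathbf 1_{\Omega_1}g_1^2g_3\cdots g_k\}^{1/2}\,\E\{g_2^2g_3\cdots g_k\}^{1/2}.
\]
Integrate out $\xi_1$ and apply (\ref{rule}) to both factors. The same argument applies to $\Omega_2$. This proves (\ref{D3}).
\end{proof}

\section{Disappearance of minima and connectedness of the sublevel sets}\label{S4}

\subsection{The total number of minima}

\begin{proof}[Proof of Theorem \ref{T1}]
Formula (\ref{total}) was proved in Sec.~\ref{S2}. Take $I$ as in case (A), with $u_1<\sqrt{8B}<u_2$, and let $\cN_I$ count the minima with depth in $I$. We know that $M=\E\cN_I\sim\E\cN_m$. Proposition \ref{P7}, in its integrated form, and Proposition \ref{P8} give
\[
\E\{\cN_I^2\}\le2M+(1+o(1))M^2,
\]
where the first term accounts for $x_2=\pm x_1$. Since $M\to\infty$, we have $\cN_I/M\to1$ in probability. The remaining minima have mean number $o(M)$. The depth $2\sqrt n-u$ corresponds to the energy $\Eth+a_pu\sqrt N+O(1)$, and $u_1,u_2$ can be taken arbitrarily close to $\sqrt{8B}$. The theorem follows.
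\end{proof}

\subsection{Poisson statistics of the highest minima}

We have no estimate for tuples with several large overlaps, so we cannot use the factorial moments directly. A simple induction shows that one large overlap is all we need.

\begin{proof}[Proof of Theorem \ref{T2}]
The rescaled energy of a minimum of depth $t$ is $\beta_*(t_*-t)$. Let $U$ be a finite union of bounded intervals, and $\nu=\int_Ue^{-y}dy$. Let $\cN$ count the minima with rescaled energy in $U$, up to sign if $p$ is even. By (\ref{intensity}), $\E\cN\to\nu$.

Call an ordered tuple of these minima \emph{good} if all its overlaps are at most $\delta_N$ in modulus. Let $X_k$ be the number of good $k$-tuples, with $X_0=1$ and $X_1=\cN$. By (\ref{orth}), $\E X_k\to\nu^k$. Let $\cG$ be the event that all pairs of distinct minima counted by $\cN$ are good. We claim that
\begin{equation}\label{UI}
\E\{X_k\mathbf 1_{\cG^c}\}\to0\qquad\text{for every }k\ge0 .
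\end{equation}
For $k=0$ this follows from (\ref{orth}) and Proposition \ref{P8}, applied to pairs.

For a good $k$-tuple $\mathbf x$, let $Y(\mathbf x)$ be the number of ways of extending it to a good $(k+1)$-tuple. Then $X_{k+1}=\sum_{\mathbf x}Y(\mathbf x)$. The sum $\sum_{\mathbf x}Y(\mathbf x)^2$ equals $X_{k+1}+X_{k+2}$ plus the number of $(k+2)$-tuples of distinct minima in which only the last pair fails to be good. The mean of this last number tends to zero by (\ref{orth}) and Proposition \ref{P8}. Hence
\[
\E\{X_{k+1}\mathbf 1_{\cG^c}\}\le\E\Big\{\sum_{\mathbf x}Y(\mathbf x)^2\Big\}^{1/2}\,\E\{X_k\mathbf 1_{\cG^c}\}^{1/2}\le C\,\E\{X_k\mathbf 1_{\cG^c}\}^{1/2},
\]
which proves (\ref{UI}) by induction.

The $k$-th factorial moment of $\cN\mathbf 1_\cG$ is $\E\{X_k\mathbf 1_\cG\}$, and this tends to $\nu^k$. So $\cN\mathbf 1_\cG$, and with it $\cN$, converges to the Poisson law with mean $\nu$. By Kallenberg's criterion, convergence of the means and of the void probabilities for all such $U$ implies convergence of the point process. By (\ref{intensity}), the probability of a point above $y'$ is at most $e^{-y'}+o(1)$. Taking $U=(y,y']$ and letting $y'\to\infty$ gives the Gumbel law.
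\end{proof}

\subsection{The connectivity threshold}

\begin{proof}[Proof of Theorem \ref{T3}]
The highest minimum is an isolated point of $\{V\le V_{\rm top}\}$. By Theorem \ref{T1}, this set contains other points with probability tending to one. In that case $E_{\rm con}\ge V_{\rm top}$, and Theorem \ref{T2} gives the lower bound.

For the upper bound we count saddles of index one. Let $\lambda_1,\lambda_2$ be the top two eigenvalues of GOE$_N$, let $W$ be GOE$_n$, and let $t$ be admissible. For every fixed $j$, H\"older's inequality and (\ref{insert}) give
\[
\Prob\{\lambda_2\le t<\lambda_1\le N\}=\int_t^N\frac{\E\{\detp(s-W)\,\mathbf 1_{W\le t}\}}{K_n(s)}\,ds\le N^{C_j}P_n(t)^{1-1/j}.
\]
Also $\Prob\{\lambda_1>N\}\le e^{-cN^2}$ and $P_N(t)\le P_n(t)\le P_n'(t)$. Using Proposition \ref{P4}(a) and letting $j\to\infty$, we get
\[
\Prob\{\lambda_2\le\sqrt n\,(2-bN^{-1/3})\}\le\exp\{-Nb^3/24+o(N)\}\qquad\text{for fixed }b>0 .
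\]
Fix $b>\epsilon_p$ and a large $b'>b$, and call the corresponding depths $t$ and $t'$. We use the analogue of (\ref{rho}) for index one. Bound $e^{-Bs^2/4}$ by $e^{-BN+o(N)}$ for $s\in[t',t]$, and by $1$ for $s<t'$. The mean number of index-one saddles of depth at most $t$ is then at most
\[
e^{N(\Sigma-b^3/24+o(1))}+e^{N(\Sigma+B-b'^3/24+o(1))}\longrightarrow0 .
\]
The mean number of minima of depth at most $t$ also tends to zero.

So, with probability tending to one, every stationary point above the level $E=-a_p\sqrt N\,t$ has index at least two. For each regular level $E'>E$, the sphere is then obtained from $\{V\le E'\}$, up to homotopy, by attaching cells of dimension at least two. This does not change the number of components, so $\{V\le E'\}$ is connected. At a critical level the sublevel set is a decreasing intersection of compact connected sets, and is connected too. Thus $E_{\rm con}\le E=\Eth+a_pbN^{2/3}+O(1)$. Let $b\downarrow\epsilon_p$.
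\end{proof}

\section{Discussion and Conclusions}

For $p\ge4$, raising the energy past the threshold removes the minima of a typical sample in two stages. Neither takes place in the Tracy--Widom window itself, whose width in energy is $N^{1/3}$. Almost all minima lie at a distance of order $N^{1/2}$ above $\Eth$, where the growth in the number of stationary points balances the decay of the left tail. A thinning population survives up to a distance of order $N^{2/3}$. There it ends in a Poisson process, and to the same order the sublevel sets become connected.

For $p=3$ we have established only the first stage. The restriction in Theorem \ref{T2} is probably not just technical. At typical overlaps the Hessians then have correlation of order $N^{-1/2}$, because the Laplacian of a cubic form is a linear function. A heuristic computation suggests that the highest minima align with this linear function, and that $V_{\rm top}$ has Gaussian fluctuations of order $N^{-1/6}$. We have not proved this.

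Two further questions remain open. Theorem \ref{T3} gives only $E_{\rm con}-V_{\rm top}=o(N^{2/3})$. We expect the difference to be $o(N^{-1/3})$, in which case the connectivity threshold would obey the same Gumbel law. It would also be interesting to extend the analysis to solutions of the TAP equations at positive temperature, as proposed in \cite{Fyo}.

\section*{Appendix: Correlations of log-concave functions and transportation cost}

The following lemma combines two known ideas. The first is the bound on entropy along the Ornstein--Uhlenbeck flow by a transportation cost \cite{BoGL}. The second is W.-K.~Chen's convexity property of Gaussian logarithmic moment generating functions \cite{Chen}.

\begin{lemma}\label{LA}
Let $\gamma$ be the standard Gaussian measure on a Euclidean space. Let $g\ge0$ be log-concave and of polynomial growth, with $\int g\,d\gamma=1$, and put $\bar x=\int xg\,d\gamma$. Let $(W,W-\Delta)$ be a coupling of $\gamma$ and $g\gamma$. For a symmetric operator $\Theta$ with spectrum in $[0,1)$, let $X$ be centred Gaussian with covariance $\Theta$, and define
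\[
u(x)=\ln\int g\big(x+(\mathbf 1-\Theta)^{1/2}\xi\big)\,\gamma(d\xi),\qquad
T=\tfrac12\,\E\big\langle\Delta,\Theta(\mathbf 1-\Theta)^{-1}\Delta\big\rangle .
\]
Then $\E u(X)\ge-T$, and for every $q\ge1$ and every fixed vector $A$,
\[
\frac1q\ln\E\big\{e^{qu(X+A)}\big\}\le(q-1)T+\langle A,\bar x\rangle .
\]
\end{lemma}

\begin{proof}
Consider the Markov kernel that sends $x$ to the Gaussian law with mean $\Theta^{1/2}x$ and covariance $\mathbf 1-\Theta$. It is reversible with respect to $\gamma$. So it preserves $\gamma$ and sends $g\gamma$ to $e^{u(\Theta^{1/2}\cdot)}\gamma$. The relative entropy of $\gamma$ with respect to the latter measure is $-\E u(X)$. By joint convexity of relative entropy, this is at most the mean relative entropy between the kernels started at $W$ and at $W-\Delta$. That mean is $T$.

The function $u$ is concave by Pr\'ekopa's theorem, and satisfies $-C(1+|x|^2)\le u(x)\le C(1+|x|)$. Write $X=\Theta^{1/2}B_1$, with a standard Brownian motion $(B_s)$. The Bou\'e--Dupuis formula \cite{BD,HW} states that
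\[
\frac1q\ln\E\big\{e^{qu(X+A)}\big\}=\sup_v\E\Big\{u\Big(X+A+q\,\Theta^{1/2}\!\int_0^1v_s\,ds\Big)-\frac q2\int_0^1|v_s|^2ds\Big\},
\]
where $v$ runs over square integrable adapted processes. Concavity gives
\[
u(X+y)\le q\,u(X+y/q)-(q-1)u(X).
\]
Inserting this, and using the same formula with $q=1$ and shift $A/q$, we bound the right side by
\[
q\ln\int g(x+A/q)\,\gamma(dx)+(q-1)T .
\]
The function $y\mapsto\ln\int g(x+y)\,\gamma(dx)$ is concave, vanishes at $y=0$, and has gradient $\bar x$ there. It is therefore at most $\langle y,\bar x\rangle$, which completes the proof.
\end{proof}

\end{document}
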